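\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\Vc{\mathcal{V}}
\def\Es{\mathsf{E}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\qb{\mathbf{q}}
\def\ub{\mathbf{u}}
\def\cb{\mathbf{c}}
\def\eps{\varepsilon}

\title{On the Logarithmic Backlog Ratio of Distributed Online Fluid Routing Against the Best Fixed Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a multi-hop network in which each of $N$ nodes divides its airtime among its outgoing links, data may leave through any access point, and the channel rates and arrivals are arbitrary bounded sequences. The benchmark is the smallest peak backlog $B$ that a fixed division of airtime, chosen in hindsight, attains up to time $T$. For fluid traffic we give a distributed algorithm whose total backlog is $O((N+n\log(2NT))(B+N^2Q))$. Here $n$ is the number of free routing variables, and control messages travel over graphs that are jointly strongly connected in every $Q$ slots. The algorithm sees no rate in advance, knows neither $B$ nor $T$, and needs no spare capacity. On every acyclic network, for $B\ge 6$ and large $T$, every policy that does not see the current rates has worst-case backlog $\Omega(nB\log T)$. The optimal ratio on these networks is therefore $\Theta(n\log T)$ once $B\ge\max\{6,N^2Q\}$. We also treat two other information patterns on a fixed network. If the current rates and arrivals are known, a centralized policy that is given $B$ and $T$ attains $O((B+1)\sqrt{\log T})$, and this growth in $T$ is unavoidable on a two-node network. If nodes send single packets and observe only acknowledgements, our algorithm attains $B+\sqrt{T}$ up to logarithmic factors, with high probability.
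\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{node} in a wireless multi-hop network must decide how much of its airtime to give to each neighbor. The right decision depends on channel rates throughout the network. These rates fade and fluctuate, and they are usually unknown when the decision is made. A poor decision shows up as data waiting in queues.

Lee and Zavlanos \cite{LZ} made this problem the application of their work on distributed online optimization with coupled constraints. They look for a fixed routing that satisfies the flow inequalities for the mean rates, and they prove $O(\sqrt T)$ regret and constraint violation for a primal-dual method whose multipliers are assumed to be bounded. That guarantee concerns flows computed from empirical mean rates. The flow inequalities, however, are imposed in order to keep the queues short. We therefore ask the question directly: \emph{if some fixed routing would have kept the backlog below $B$ on the channels that actually occurred, how small can an online policy keep it?} We make no statistical assumption and assume no spare capacity.

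Two lines of work bear on this question: \textit{(A)} online optimization with long-term constraints, and \textit{(B)} adversarial queueing.

In line \textit{(A)}, the bounded-multiplier assumption of \cite{LZ} was removed in \cite{LYX}, and the coupled setting was developed further in \cite{YLXJ,DUST}. For a single learner, violation $O(\sqrt T\log T)$ is attainable without Slater's condition if the comparator is feasible in every round \cite{SV}, or feasible in expectation under i.i.d.\ constraints \cite{YLL}. Comparators that are feasible only over longer periods, as a routing that uses its buffers is, are considered in \cite{Liak,SV,Brav}. The resulting bounds grow polynomially in $T$.

In line \textit{(B)}, policies of the backpressure type \cite{TE} are stable under adversarial traffic when a fraction $\eps$ of the capacity is spare, with bounds polynomial in $1/\eps$ \cite{AKOR}. When there is one destination and no airtime to divide, local balancing is stable even without spare capacity \cite{ABBS,AKK}. When airtime must be divided, no online policy is stable at critical load against all time-varying schedules \cite{AZ1}. Tracking policies avoid growth in $T$ if the current state is observed and takes finitely many values \cite{AZ2,LM}. For unobserved channels, \cite{DH} proves stability of multi-hop networks with spare capacity, and \cite{KS} proves a queue-length regret bound, polynomial in $T$, for a single queue.

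In this paper, we show that the answer is logarithmic in $T$, and we determine its order. Let $n$ be the number of links minus the number $N$ of nodes.
\begin{itemize}
\item \emph{Unknown rates, fluid traffic.} Over a $Q$-jointly connected control network, a distributed algorithm keeps the backlog at $O((N+n\log(2NT))(B+N^2Q))$. If the benchmark has a known fraction $\eps$ of capacity to spare, the logarithm becomes $\log(1/\eps)$ and the bound holds for all time (Proposition~\ref{prop:fluid}, Corollary~\ref{cor:main}).
\item \emph{Optimality.} On every acyclic network, for $B\ge6$ and large $T$, every policy that does not see the current rates has worst-case backlog $\Omega(nB\log T)$. The same holds with $\log(1/\eps)$ for small $\eps$ (Proposition~\ref{prop:lb}, Remark~\ref{rem:tight}).
\item \emph{Known rates, fluid traffic.} On a fixed network, a centralized policy that sees the current slot and is given $B$ and $T$ attains $O((B+1)\sqrt{\log T})$. On a two-node network no policy has slower growth in $T$ (Propositions~\ref{prop:known} and~\ref{prop:lbknown}). Thus even perfect knowledge of the current channel cannot guarantee bounded queues whenever a fixed routing has them.
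\item \emph{Packets and acknowledgements.} On a fixed network, the distributed algorithm attains $B+\sqrt T$ up to logarithmic factors with high probability, and the term $\sqrt T$ is necessary (Proposition~\ref{prop:packet}, Remark~\ref{rem:packet}).
\end{itemize}
We know of no published bound that is subpolynomial in $T$ when airtime is divided before the rates are known and the benchmark uses its buffers with no capacity to spare.

The closest earlier results are those of \cite{ABBS,AKK}. From them we take the use of cuts, and of an invariant that bounds the content of every set of nodes. Their capacities are given, whereas ours have to be learned. We use a different invariant and a different forwarding rule, whose overhead is linear in the number of links. Each failure of the invariant then yields a linear inequality that separates the current routing from all good ones. Counting failures by a cutting-plane method is a standard idea in learning theory \cite{MT}. Our first lower bound uses blocks of random signs in the manner of \cite{BPS}, and the second uses a randomly walking price, as in \cite{Brav}.

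Our scope is the routing problem of \cite{LZ}, which is a feasibility problem. We do not bound regret in an additional cost function. Our algorithm also floods queue lengths through the control network, where the method of \cite{LZ} averages local estimates.

Section~\ref{sec:prelim} fixes notation and recalls two facts of convex geometry. Section~\ref{sec:prob} states the problem, and Section~\ref{sec:algo} gives the algorithm. Sections~\ref{sec:an} and~\ref{sec:lb} prove the upper and lower bounds. Section~\ref{sec:con} concludes, and the lemmas are proved in the Appendix.

\section{Preliminaries\label{sec:prelim}}
\subsection{Notation and Terminology}
We write $[N]=\{1,\ldots,N\}$. For a vector $\qb$ indexed by nodes and a set $S$ of nodes, $q(S)=\sum_{i\in S}q_i$. An \emph{interval} is a set of consecutive time slots. The Euclidean norm is $\|\cdot\|$ and expectation is $\Es$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, except in statements made ``on a fixed network,'' where they may depend on the network.

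\subsection{Inscribed Ellipsoids and Central Cuts}
Let $P$ be a compact convex set of dimension $n\ge1$, and measure volume in its affine hull. Then $P$ contains a unique ellipsoid of largest volume. We denote that volume by $w(P)$ and the center of the ellipsoid by $\cb(P)$. For a polytope given by inequalities, $\cb(P)$ is found by solving a convex program.

\begin{theorem}[\cite{TKE,Kha} for (a), \cite{John} for (b)]\label{thm:geo}
Let $\xb=\cb(P)$.
\begin{itemize}
\item[(a)] If an affine function $\phi$ vanishes at $\xb$ and is not constant on $P$, then $w(P\cap\{\phi\ge0\})\le0.85\,w(P)$.
\item[(b)] For every $\yb\in P$, the point $\xb-(\yb-\xb)/n$ lies in $P$. In particular, if $P$ lies in the nonnegative orthant, then $y_e\le(n+1)x_e$ for every coordinate $e$.
\end{itemize}
\end{theorem}

\section{Problem Formulation\label{sec:prob}}
The network has a set $\Vc=[N]$ of nodes and one or more access points, which absorb whatever they receive. There are $L$ directed data links, each from a node to another node or to an access point. Node $i$ has $d_i\ge1$ outgoing links. We put $d=\max_i d_i$ and $n=L-N$, and assume $n\ge1$. The network is \emph{acyclic} if its links form no directed cycle. For $S\subseteq\Vc$, let $\partial S$ be the set of links from $S$ to its outside, including links to access points.

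Control messages travel over a sequence of directed graphs on $\Vc$, one per slot. We use the connectivity condition of \cite{LZ}, but need no weight matrices.

\begin{assumption}\label{as:net}
The union of the control graphs over any $Q$ consecutive slots is strongly connected. The nodes know $Q$ and the list of data links.
\end{assumption}

If every node relays what it has heard, a message reaches at least one new node in every $Q$ slots until all have it. Flooding therefore takes at most $\Delta=NQ$ slots.

\subsection{Online Routing under Channel Uncertainty}
A \emph{routing} $\xb$ assigns an airtime share $x_e\ge0$ to each link, and the shares of the links leaving each node sum to one. The set $X$ of routings is a product of simplices and has dimension $n$.

In slot $t$, node $i$ receives new data $a_{i,t}\in[0,1]$, and link $e$ has rate $R_{e,t}\in[0,1]$. These numbers are arbitrary and may depend on everything that happened before slot $t$. If $f_{e,t}$ is the amount carried by link $e$, the queues start empty and obey
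\[
q_{i,t}=q_{i,t-1}+a_{i,t}+\sum_{e\text{ into }i}f_{e,t}-\sum_{e\text{ out of }i}f_{e,t}.
\]
The \emph{backlog} at time $t$ is $q_t(\Vc)$. For fluid traffic, a policy chooses $\xb_t\in X$ and flows that satisfy
\begin{equation}\label{eq:feas}
0\le f_{e,t}\le x_{e,t}R_{e,t},\qquad \sum_{e\text{ out of }i}f_{e,t}\le q_{i,t-1}.
\end{equation}
One way to choose the flows, which needs no advance knowledge of the rates, is to declare each link \emph{open} or \emph{closed}. A closed link carries nothing. An open link carries $x_{e,t}R_{e,t}$, except that the amounts leaving a node are scaled down proportionally if their sum exceeds its queue.

We consider three information patterns.
\begin{itemize}
\item[(U)] \emph{Unknown rates.} Traffic is fluid, and $\xb_t$ is chosen before the rates and arrivals of slot $t$ are revealed.
\item[(K)] \emph{Known rates.} Traffic is fluid, and the rates and arrivals of slot $t$ are revealed first.
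\item[(P)] \emph{Packets.} The routing is chosen as in (U). Each node draws one outgoing link according to its shares. Let $Z_{e,t}=1$ if $e$ is drawn and a transmission on it would succeed, and $Z_{e,t}=0$ otherwise. Given the past and the current rates, $Z_{e,t}$ has mean $x_{e,t}R_{e,t}$. The link carries $f_{e,t}=Z_{e,t}$ if it is open and its sender holds at least one unit. Otherwise it carries nothing.
\end{itemize}
Under (U) and (P), our algorithm lets a node measure only its own queue and the amounts that its own links delivered. The lower bounds allow a central controller that sees the entire past.

\subsection{The Benchmark}
Let $B^*(T)$ be the minimum of $\max_{t\le T}q_t(\Vc)$ over all constant routings $\xb_t\equiv\xb$ and all flows satisfying \eqref{eq:feas}. Both are chosen with knowledge of the whole sequence. In particular, $B^*(T)$ is at most the peak backlog of any fixed routing that keeps all links open.

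Our upper bounds hold for a smaller quantity, a burstiness parameter in the sense of \cite{Cruz} taken over cuts as in \cite{AKK}. For $\eps\in[0,1]$, define
\begin{equation}\label{eq:beta}
\beta_\eps(T)=\min_{\xb\in X}\ \max_{S\subseteq\Vc}\ \max_{I\subseteq[T]}\ \sum_{t\in I}\Big(a_t(S)-(1-\eps)\sum_{e\in\partial S}x_eR_{e,t}\Big),
\end{equation}
where $I$ ranges over intervals. A bound on $\beta_\eps$ says that some routing copes with the traffic while leaving a fraction $\eps$ of its capacity unused.

\begin{lemma}\label{lem:bench}
For all $T$ and $\eps$,
\[
\beta_\eps(T)\le B^*(T)+\eps\sum_{t\le T}a_t(\Vc)\le B^*(T)+\eps NT.
\]
\end{lemma}

\section{A Distributed Cutting-Plane Routing Algorithm\label{sec:algo}}
The algorithm holds the routing fixed for as long as it can. Meanwhile it closes every link that enters a congested set of nodes. If a set fills up in spite of this, the routing gave too little airtime to the links leaving that set, and the routing is revised.

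Time is divided into \emph{frames}. Frame $k$ consists of slots $(k-1)\Delta+1,\ldots,k\Delta$. The \emph{snapshot} $\hat\qb_k=\qb_{k\Delta}$ is flooded during frame $k+1$. At the end of that frame, all nodes perform the same computation, called \emph{step $k$}, with a common rule for breaking ties.

The nodes share a scale $\gamma$, a level $M$, a counter $\kappa$, and a polytope $P\subseteq X$ of candidate routings. Let $\tau(S)$ be the number of links with at least one endpoint in $S$. The \emph{excess} of $S$ at step $k$ is
\begin{equation}\label{eq:v}
v_k(S)=\hat q_k(S)-2\gamma\,\tau(S),
\end{equation}
always evaluated with the current value of $\gamma$. The method is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]\caption{Distributed Cutting-Plane Routing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A nonincreasing sequence $\eps_t\in(0,1/2]$. Set $\gamma=M=4N\Delta$, $\kappa=0$, $P=X$ and $\xb=\cb(X)$. No set is critical at step $0$, and all links are open in frames $1$ and $2$.
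\FOR{$k=1,2,\ldots$, at the end of frame $k+1$,}
\IF{$\max_S v_k(S)>M$ (an \emph{alarm})}
\STATE Let $S$ be a maximizer, and let $j<k$ be the last step at which $S$ was not critical. Let $I$ be the union of frames $j+3,\ldots,k$. Increase $\kappa$ by one.
\IF{$\kappa\le7n\ln(1/\eps_{k\Delta})$}
\STATE During frame $k+2$, flood $F_e=\sum_{t\in I}f_{e,t}$ for $e\in\partial S$. Then replace $P$ by $P\cap\{\phi\ge0\}$, where
\begin{equation}\label{eq:cut}
\phi(\yb)=\sum_{e\in\partial S}F_e\Big(\frac{y_e}{x_e}-1\Big).
\end{equation}
\ELSE
\STATE Double $\gamma$, and set $\kappa=0$ and $P=X$.
\ENDIF
\STATE Set $M=\gamma+\max_{S'}v_k(S')$. Use the routing $\xb=\cb(P)$ from frame $k+3$ on.
\ENDIF
\STATE Call $S$ \emph{critical at step $k$} if $v_k(S)>M-\gamma$. In frame $k+2$, close every link that enters a critical set from outside it, and open all other links.
\ENDFOR
\end{algorithmic}
\end{algorithm}

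Every cut passes through a relative interior point of $P$. Hence $P$ keeps dimension $n$, and all shares $x_e$ in \eqref{eq:cut} are positive. A control message contains at most $N+L$ numbers.

The sets $S$ need not be enumerated. Maximizing \eqref{eq:v} is a maximum-weight closure problem, in which choosing a node forces one to pay for all links incident to it. It is solved by one minimum-cut computation \cite{Picard}, also when one node is forced into $S$ and another out of it. So $L+2$ minimum cuts per frame decide the alarm, the new level, and the state of every link.

\section{Backlog Analysis\label{sec:an}}
Sections~\ref{ssec:crit} and~\ref{ssec:rel} state three lemmas that hold under both (U) and (P). Section~\ref{ssec:main} derives the upper bounds from them. We use two properties that are immediate from Algorithm~\ref{alg}:
\begin{equation}\label{eq:inv}
\text{after step $k$, $\max_S v_k(S)\le M$;}\qquad\text{no set is critical at a step with an alarm.}
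\end{equation}
The first also holds for $k=0$, since $v_0(S)\le0=M-\gamma$.

\subsection{Critical Sets\label{ssec:crit}}
Many overlapping sets may be critical at once, and protecting one of them might block an exit of another. The term $2\gamma\tau(S)$ in \eqref{eq:v} rules this out.

\begin{lemma}\label{lem:crit}
Let $S$ be critical at step $k$. Throughout frame $k+2$, nothing enters $S$ over a link, every link of $\partial S$ is open, and the sender of every such link holds at least one unit at the start of each slot.
\end{lemma}

\subsection{Basic Relations\label{ssec:rel}}
An alarm therefore cannot be blamed on closed links or empty queues. It certifies that the current routing overloads a cut.

\begin{lemma}\label{lem:alarm}
At an alarm, let $\gamma$ and $\xb$ be the scale and routing before the update. The routing equals $\xb$ throughout $I$, and
\begin{equation}\label{eq:cert}
\sum_{t\in I}a_t(S)-\sum_{e\in\partial S}F_e>\frac{\gamma}{2}.
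\end{equation}
For $e\in\partial S$, we have $F_e=x_e\sum_{t\in I}R_{e,t}$ under (U), and $F_e=\sum_{t\in I}Z_{e,t}$ under (P).
\end{lemma}

The backlog is controlled by the scale alone.

\begin{lemma}\label{lem:level}
Let $\gamma$ be the scale after step $\lfloor T/\Delta\rfloor$. Then $q_T(\Vc)\le\gamma\,\big(4L+18n\ln(1/\eps_T)\big)$.
\end{lemma}

\subsection{Main Results\label{ssec:main}}
It remains to show that the scale stops doubling once it exceeds the burstiness of the benchmark.

\begin{proposition}\label{prop:fluid}
Let Assumption~\ref{as:net} hold. Under (U), for every sequence of rates and arrivals and every $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
q_T(\Vc)\le\Big(16L+72n\ln\frac1{\eps_T}\Big)\max\Big\{N^2Q,\ \max_{t\le T}\beta_{\eps_t}(t)\Big\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Suppose that the scale is doubled from $\gamma$ to $2\gamma$ at step $k$. Put $t=k\Delta$ and $\eps=\eps_t$. We claim that $\gamma<2\beta_\eps(t)$.

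Assume otherwise. Let $\xb^*$ attain the minimum that defines $\beta_\eps(t)$, and let
\[
G=(1-\eps)\xb^*+\eps X\subseteq X,\qquad\text{so that}\qquad w(G)=\eps^nw(X).
\]
Every $\yb\in G$ satisfies $y_e\ge(1-\eps)x^*_e$. Consider any of the $\kappa$ alarms raised at scale $\gamma$, including the one at step $k$, and define $\phi$ for it by \eqref{eq:cut}. Its interval $I$ lies in $[t]$. By Lemma~\ref{lem:alarm} and \eqref{eq:beta}, for $\yb\in G$,
\begin{equation}\label{eq:valid}
\sum_{e\in\partial S}F_e\frac{y_e}{x_e}
\ \ge\ (1-\eps)\sum_{s\in I}\sum_{e\in\partial S}x^*_eR_{e,s}
\ \ge\ \sum_{s\in I}a_s(S)-\beta_\eps(t)
\ >\ \sum_{e\in\partial S}F_e .
\end{equation}
The last step uses \eqref{eq:cert} and $\beta_\eps(t)\le\gamma/2$.

Thus $\phi>0$ on $G$, while $\phi$ vanishes at the center of the polytope in force at that alarm. Each cut therefore retains $G$ and satisfies the hypothesis of Theorem~\ref{thm:geo}(a). Applying all $\kappa$ cuts in order to $X$ gives $\eps^nw(X)\le0.85^\kappa w(X)$. Since $1/\ln(1/0.85)<7$, we get $\kappa\le7n\ln(1/\eps)$. The algorithm would then not have doubled, which proves the claim.

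The initial scale is $4N\Delta=4N^2Q$. By the claim, the scale after step $\lfloor T/\Delta\rfloor$ is at most four times the maximum in \eqref{eq:main}. Lemma~\ref{lem:level} completes the proof.
\end{IEEEproof}

Two choices of $\eps_t$ give the bounds announced in the Introduction. Part (a) uses Lemma~\ref{lem:bench}.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:net} hold, and consider (U).
\begin{itemize}
\item[(a)] With $\eps_t=1/(2Nt)$, for every $T$,
\[
\max_{t\le T}q_t(\Vc)\le\big(16L+72n\ln(2NT)\big)\max\{N^2Q,\ B^*(T)+1\}.
\]
\item[(b)] With $\eps_t\equiv\eps\le1/2$, if $\beta_\eps(T)\le B$ for all $T$, then the backlog never exceeds $\big(16L+72n\ln(1/\eps)\big)\max\{N^2Q,B\}$.
\end{itemize}
\end{corollary}

In a mobile network, a routing may be adequate only for a limited time. The backlog stays bounded in that case too, provided that there is room for a little extra traffic.

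\begin{corollary}\label{cor:drift}
Let Assumption~\ref{as:net} hold, consider (U), and let $a_{i,t}\le1-\eta$ for some $\eta>0$. Divide time into windows of $W$ slots. Suppose that each window, viewed as a separate instance with arrivals $a_{i,t}+\eta$, has $\beta_0(W)\le B$. The minimizing routing may differ between windows. Let
\[
U=\big(16L+72n\ln(2NW)\big)\max\{N^2Q,B+1\}.
\]
If $\eta W\ge U$, then a distributed policy that is given $\eta$ and $W$ keeps the backlog at most $2U$ forever.
\end{corollary}
\begin{IEEEproof}
At the start of each window, every node sets its queue aside and restarts Algorithm~\ref{alg} with $\eps_t\equiv1/(2NW)$. It feeds the data set aside back in as extra arrivals, at rate $\eta$. By induction, at most $U\le\eta W$ was set aside in total, so all of it is fed in during the window. The quantity \eqref{eq:beta} is monotone in the arrivals, and $\beta_\eps(W)\le\beta_0(W)+\eps NW$ by the proof of Lemma~\ref{lem:bench}. Proposition~\ref{prop:fluid} therefore bounds the restarted queues by $U$ throughout the window.
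\end{IEEEproof}

\begin{remark}
The proof of Proposition~\ref{prop:fluid} uses only that $X$ is compact and convex, that shares are nonnegative, and that the shares of a node sum to at most one. It therefore covers convex interference constraints on the shares, with $n=\dim X\ge1$, after links whose share is identically zero are deleted.
\end{remark}

The same algorithm works with packets, and it needs no exploration. By Theorem~\ref{thm:geo}(b), the center of $P$ already uses each link nearly as often as any remaining candidate does.

\begin{proposition}\label{prop:packet}
Let Assumption~\ref{as:net} hold and let $\delta\in(0,1)$. Under (P), with probability at least $1-\delta$, the bound \eqref{eq:main} holds for all $T$ with $\beta_{\eps_t}(t)$ replaced by
\[
\tilde\beta(t)=\beta_{2\eps_t}(t)+\frac{L^2\Lambda_t}{\eps_t},\qquad\Lambda_t=\ln\frac{2Lt^4}{\delta}.
\]
In particular, on a fixed network, the choice $\eps_t=1/(2\sqrt t)$ gives $q_T(\Vc)=O\big((B^*(T)+\sqrt T\log(T/\delta))\log T\big)$ for all $T\ge2$.
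\end{proposition}
\begin{IEEEproof}
If $Z$ is Bernoulli with mean $\mu$, then $\Es e^{-\eps Z}=1-\mu(1-e^{-\eps})\le e^{-\eps(1-\eps)\mu}$. Apply this conditionally, slot by slot, and use Markov's inequality. For a fixed $t$, link $e$ and interval $I\subseteq[t]$, it follows that
\begin{equation}\label{eq:conc}
\sum_{s\in I}Z_{e,s}\ge(1-\eps_t)\sum_{s\in I}x_{e,s}R_{e,s}-\frac{\Lambda_t}{\eps_t}
\end{equation}
fails with probability at most $e^{-\Lambda_t}$. Since $\sum_tLt^2e^{-\Lambda_t}\le\delta$, all these inequalities hold together with probability at least $1-\delta$.

On that event, repeat the proof of Proposition~\ref{prop:fluid}. Now assume $\gamma\ge2\tilde\beta(t)$, and let $\xb^*$ attain $\beta_{2\eps}(t)$. Take the alarms at scale $\gamma$ in order, and suppose inductively that $G\subseteq P$. Theorem~\ref{thm:geo}(b) gives $y_e/x_e\le n+1\le L$ for $\yb\in G$. Using Lemma~\ref{lem:alarm}, \eqref{eq:conc} and $(1-\eps)^2\ge1-2\eps$, we obtain
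\[
\sum_{e\in\partial S}F_e\frac{y_e}{x_e}
\ \ge\ (1-2\eps)\sum_{s\in I}\sum_{e\in\partial S}x^*_eR_{e,s}-\frac{L^2\Lambda_t}{\eps}
\ \ge\ \sum_{s\in I}a_s(S)-\tilde\beta(t)
\ >\ \sum_{e\in\partial S}F_e.
\]
This replaces \eqref{eq:valid} and preserves $G\subseteq P$. The rest of the argument is unchanged. The last assertion follows from Lemma~\ref{lem:bench}.
\end{IEEEproof}

When the current slot is known, the logarithm can be replaced by its square root. The policy below is centralized and its running time is exponential in $n$. Its purpose is to identify the optimal growth rate.

\begin{proposition}\label{prop:known}
Let $\eps\in(0,1/2]$ and $B\ge0$ be given. Under (K), there is a policy such that, whenever $\beta_\eps(T)\le B$,
\[
\max_{t\le T}q_t(\Vc)\le108\,NL\max\{B,N\}\sqrt{n\ln(2d/\eps)}.
\]
Hence, on a fixed network, given $T\ge2$ and a bound $B\ge B^*(T)$, backlog $O((B+1)\sqrt{\log T})$ is attainable.
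\end{proposition}
\begin{IEEEproof}
\emph{Reference systems.} Let $\Pi$ be the set of routings whose shares are multiples of $1/\lceil d/\eps\rceil$. Then $\ln|\Pi|\le n\ln(2d/\eps)$. Let $\xb^*$ attain $\beta_\eps(T)$. Round the entries of $(1-\eps)\xb^*$ up to the grid. The shares at each node still sum to at most one, so by padding them we obtain $\yb^*\in\Pi$ with $y_e^*\ge(1-\eps)x_e^*$.

For each $\yb\in\Pi$, simulate the fluid network with the routing frozen at $\yb$. Close links by the last instruction of Algorithm~\ref{alg}, with $\Delta=1$ and with $\gamma=M=4\max\{B,N\}$ held fixed. Let $\qb^{\yb}_t$ be the simulated queues. The proofs of Lemmas~\ref{lem:crit} and~\ref{lem:alarm} apply to this simulation up to the first step at which an excess is larger than $M$. For $\yb^*$, such a step $k\le T$ would give \eqref{eq:cert}, contradicting $\beta_\eps(T)\le B$. Hence
\[
q_t^{\yb^*}(\Vc)\le\gamma+2\gamma L\le H:=12L\max\{B,N\}\qquad(t\le T).
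\]
Let $\Pi_t$ consist of the routings whose simulated backlog is at most $H$ at all times up to and including $t$. These sets decrease and contain $\yb^*$. Under (K), $\Pi_t$ and all $\qb^{\yb}_t$ are known at the start of slot $t$.

\emph{Mixing.} For a distribution $p$ on $\Pi_t$, write $\qb_t^p=\sum_{\yb}p_{\yb}\qb_t^{\yb}$, and let $h(p)$ be the entropy of $p$. In slot $t$ we prescribe the $p_t$-average of the routings and of their simulated flows, for a distribution $p_t$ on $\Pi_t$ to be chosen. These flows respect the capacities. They drive a virtual queue vector, possibly with negative entries, given by
\[
\ub_t=\ub_{t-1}+\qb_t^{p_t}-\qb_{t-1}^{p_t},\qquad\ub_0=\mathbf{0}.
\]
Define
\[
\Phi_t(p;\ub)=\tfrac12\|\ub-\qb_t^p\|^2+2H^2h(p).
\]
In a direction $\nu$, the second derivative of the first term is at most $H^2\|\nu\|_1^2$. That of $h$ is $-\sum_{\yb}\nu_{\yb}^2/p_{\yb}\le-\|\nu\|_1^2$, by Cauchy--Schwarz. Thus $\Phi_t-H^2h$ is concave, and $\Phi_t$ is strictly concave in $p$. Its maximizer over distributions on $\Pi_t$ is unique and continuous in $\ub$. By Brouwer's theorem, we can choose $p_t$ so that it maximizes $\Phi_t(\cdot\,;\ub_t)$ for the vector $\ub_t$ that it produces.

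Since $\ub_t-\qb_t^{p_t}=\ub_{t-1}-\qb_{t-1}^{p_t}$ and $\Pi_t\subseteq\Pi_{t-1}$,
\[
\max_p\Phi_t(p;\ub_t)=\Phi_{t-1}(p_t;\ub_{t-1})\le\max_p\Phi_{t-1}(p;\ub_{t-1})\le\cdots\le2H^2\ln|\Pi|.
\]
As $h\ge0$, this gives
\[
\|\ub_t\|\le H+2H\sqrt{\ln|\Pi|}\le A:=3H\sqrt{n\ln(2d/\eps)}.
\]

\emph{Physical queues.} Credit each node initially with $A+1$ units of fictitious fluid. Carry out the prescribed flows with real fluid as far as it lasts, and with fictitious fluid otherwise. The combined content of node $i$ is $u_{i,t}+A+1\ge1$, and at most one unit leaves a node per slot, so this is always possible. The real flows satisfy \eqref{eq:feas}, and the real backlog is at most $N(2A+1)\le3NA$. This is the stated bound.

For the last assertion, take $\eps=1/(2NT)$, replace $B$ by $B+1$, and use Lemma~\ref{lem:bench}.
\end{IEEEproof}

\section{Lower Bounds\label{sec:lb}}
In both constructions, the input is drawn at random independently of the policy. Averaging then gives a deterministic input on which the bound holds. The benchmark is a fixed routing with all links open.

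We use one elementary estimate for such a routing. Suppose that node $i$ is empty at time $t_0$. Let $C_s$ be its total outgoing capacity in slot $s$, and let $\alpha_s$ be an upper bound on its total input. Then, for $t>t_0$,
\begin{equation}\label{eq:lindley}
q_{i,t}\le\max_{t_0<s\le t}\Big(C_s+\sum_{r=s}^t(\alpha_r-C_r)\Big).
\end{equation}
To see this, let $s$ be the last slot in $(t_0,t]$ with $q_{i,s-1}\le C_s$. Then $q_{i,s}\le\alpha_s$, and the node uses its full capacity in slots $s+1,\ldots,t$.

\subsection{Unknown Rates}
\begin{proposition}\label{prop:lb}
Consider any acyclic network and any integer $B\ge6$, and suppose that
\[
J=\Big\lfloor\log_{16}\frac{T}{n(BNd)^2}\Big\rfloor\ge1.
\]
For every policy under (U), possibly centralized and randomized, there is an input on which a fixed routing with all links open never has backlog above $B$, while the policy has $\Es\,q_T(\Vc)\ge nBJ/14$.
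\end{proposition}
\begin{IEEEproof}
\emph{The input.} Number the nodes so that links between nodes go from lower to higher numbers. The nodes with $d_i\ge2$ become \emph{active} one at a time, in increasing order. While $i$ is active, only $i$ has arrivals. Links leaving lower nodes have rate $0$, and links leaving higher nodes have rate $1$.

Choose $\lfloor d_i/2\rfloor$ disjoint pairs among the links leaving $i$. The total number of pairs lies between $n/2$ and $n$. For each pair $(e,e')$ in turn, run stages $\ell=1,\ldots,J$. Stage $\ell$ produces a sign $s_\ell$. Put $\rho=1/(2N)$ and $c=\sum_{j<\ell}s_j4^{-j}$. The stage has two parts.
\begin{enumerate}
\item In $B$ \emph{loading slots}, $a_{i,t}=1/6$ and all links leaving $i$ have rate $0$.
\item In each subsequent \emph{walk slot}, draw a fresh uniform sign $\sigma_t$ and set
\[
R_{e,t}=\rho(1+\sigma_t),\qquad R_{e',t}=\rho(1-\sigma_t),\qquad a_{i,t}=\rho\,(1+2c\sigma_t/d_i).
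\]
The other links leaving $i$ have rate $\rho$. The stage ends when the sum of its signs first reaches $\pm h_\ell$, where $h_\ell=BNd_i4^{\ell-1}$. Let $s_\ell$ be the sign of that sum.
\end{enumerate}
After its last stage, node $i$ stays active for $N$ more slots, with no arrivals and with its own rates $0$. After the last active node, all rates and arrivals are $0$.

A walk lasts $h_\ell^2$ slots in expectation. Hence the total duration $T_0$ satisfies
\[
\Es T_0\le n\Big(N+JB+(BNd)^2\,\frac{16^J-1}{15}\Big)\le\frac{2n(BNd)^216^J}{15}\le\frac T7 .
\]
By Markov's inequality, $T_0\le T$ with probability at least $6/7$.

\emph{The policy.} Let $D_t$ be the arrival at the active node minus that node's total outgoing capacity under $\xb_t$, and let $D_t=0$ if no node is active. A node sends nothing after its active period, so $q_T(\Vc)\ge\sum_{t\le T}D_t$. In a walk slot, the arrival and the capacity both have conditional mean $\rho$, whatever $\xb_t$ is. In a loading slot $D_t=1/6$, and in all other slots $D_t=0$. There are at least $nJB/2$ loading slots, so
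\[
\Es\,q_T(\Vc)\ge\frac67\cdot\frac{nJB}{2}\cdot\frac16=\frac{nBJ}{14}.
\]

\emph{The benchmark.} For each pair, let $z=\sum_{\ell\le J}s_\ell4^{-\ell}$, using the complete construction even if $T_0>T$. Set $x_e=(1+z)/d_i$ and $x_{e'}=(1-z)/d_i$. Give unpaired links the share $1/d_i$.

In a walk slot of this pair, the capacity of node $i$ is $\rho(1+2z\sigma_t/d_i)\le1/N$. In stage $\ell$ we have $z-c=s_\ell u4^{-\ell}$ for some $u\in[2/3,4/3]$. Consider the cumulative arrivals minus capacity from the start of the stage. This quantity rises from $0$ to $B/6$ during loading. When the signs of the walk sum to $\Sigma$, it equals
\[
\frac B6-\frac{(z-c)\Sigma}{Nd_i}=\frac B6-\frac{uB}{4}\cdot\frac{s_\ell\Sigma}{h_\ell}.
\]
It ends at $B/6-uB/4\le0$, which is its minimum over the stage, and its range is at most $uB/2\le2B/3$. Consequently, arrivals minus capacity are at most $2B/3$ on every interval of the active period, and at most $0$ on every such interval that ends with a stage.

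Suppose that node $i$ and all higher nodes are empty when $i$ becomes active. By \eqref{eq:lindley}, node $i$ holds at most $2B/3+1/N$ while active, and at most $1/N$ afterwards. It emits at most $1/N$ per slot. Each higher node has total capacity $1$. By induction on time, the higher nodes hold only what $i$ emitted in the last $N-1$ slots. That is at most one unit, so all of it advances one hop in each slot. The final $N$ slots empty the higher nodes, which justifies the supposition for the next active node. The total backlog is thus at most $2B/3+2\le B$.
\end{IEEEproof}

\begin{remark}\label{rem:tight}
Fix an acyclic network and an integer $B\ge\max\{6,N^2Q\}$. By Corollary~\ref{cor:main}(a) and Proposition~\ref{prop:lb}, for all large $T$ the minimax backlog over inputs with $B^*(T)\le B$ is $\Theta(nB\log T)$, with absolute constants. For the case of spare capacity, stop the input at $T=\lfloor B/\eps\rfloor$ and set everything to zero afterwards. At most one unit arrives per slot, so Lemma~\ref{lem:bench} gives $\beta_\eps\le2B$ for every horizon. The backlog is $\Omega(nB\log(1/\eps))$ for small $\eps$, which matches Corollary~\ref{cor:main}(b).
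\end{remark}

\begin{remark}\label{rem:packet}
The term $\sqrt T$ in Proposition~\ref{prop:packet} is necessary. Take one node with two links of rate $1/2$, and let one packet arrive in every odd slot. Then $B^*(T)\le1$. Under (P), the number of deliveries is at most a binomial variable with parameters $T$ and $1/2$, so $\Es\,q_T(\Vc)=\Omega(\sqrt T)$.
\end{remark}

\subsection{Known Rates}
A policy that knows the current rates still cannot tell at which node waiting data will later be cheapest to clear. The next construction exploits this.

\begin{proposition}\label{prop:lbknown}
Consider two nodes and an access point $0$, with links $(1,2)$, $(1,0)$ and $(2,0)$. Let $B=8b$ for an integer $b\ge1$, and suppose that $J=\lfloor\log_4(T/B)\rfloor\ge1$. For every policy under (K), possibly randomized, there is an input on which a fixed routing with all links open never has backlog above $B$, while the policy has $\Es\,q_T(\Vc)\ge B\sqrt J/128$.
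\end{proposition}
\begin{IEEEproof}
\emph{The input.} Let $s_1,\ldots,s_J$ be independent uniform signs. Put $c_{-1}=c_0=1/2$ and
\[
c_\ell=\frac12+\sum_{j\le\ell}s_j4^{-j},\qquad r_\ell=\frac{4c_{\ell-1}-c_{\ell-2}}{3}\in[0,1].
\]
Let $\theta=1/(4\lceil\sqrt J\,\rceil)$. Define prices by $p_1=1/2$ and $p_{\ell+1}=p_\ell-\theta_\ell s_\ell$, where $\theta_\ell=\theta$ if $0<p_\ell<1$ and $\theta_\ell=0$ otherwise. The prices stay in $[0,1]$. By Kolmogorov's inequality, they reach an endpoint with probability at most $1/4$. Hence $\Es\theta_\ell\ge3\theta/4$.

Only node $1$ has arrivals. Stage $\ell$ begins with $3b4^{\ell-1}$ \emph{main slots}, in which
\[
R_{12}=1,\qquad R_{10}=1-p_\ell,\qquad R_{20}=r_\ell,\qquad a_1=1-p_\ell+p_\ell r_\ell .
\]
It ends with $b$ loading slots, in which all rates are $0$ and $a_1=2\theta_\ell/3$. Stage $\ell$ depends only on $s_1,\ldots,s_{\ell-1}$. The $J$ stages take $b(4^J-1+J)\le T$ slots, after which all rates and arrivals are $0$.

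\emph{The policy.} During stage $\ell$, consider $\Psi=q_1+p_\ell q_2\le q(\Vc)$. In a main slot it changes by
\[
a_1-f_{10}-(1-p_\ell)f_{12}-p_\ell f_{20}\ \ge\ a_1-(1-p_\ell)(x_{10}+x_{12})-p_\ell r_\ell=0 .
\]
Loading raises it by $2b\theta_\ell/3$. Replacing $p_\ell$ by $p_{\ell+1}$ does not change its expectation, because $s_\ell$ is independent of everything up to the end of stage $\ell$. Therefore
\[
\Es\,q_T(\Vc)\ge\frac{2b}{3}\cdot\frac{3\theta J}{4}\ge\frac{b\sqrt J}{16}=\frac{B\sqrt J}{128}.
\]

\emph{The benchmark.} Give link $(1,2)$ the share $z=c_J$. In a main slot, the input of node $2$ is at most $z$ and its capacity is $r_\ell$. For node $1$, arrival minus capacity equals $-p_\ell(z-r_\ell)$.

Put $Y_\ell=b4^\ell(z-c_{\ell-1})$. Then $|Y_0|\le b/3$, and $Y_\ell=bs_\ell u_\ell$ with $u_\ell\in[2/3,4/3]$ for $\ell\ge1$. The choice of $r_\ell$ gives
\[
Y_\ell-Y_{\ell-1}=3b4^{\ell-1}(z-r_\ell).
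\]
Let $Y$ start at $Y_0$ and change by $z-r_\ell$ in each main slot. During stage $\ell$ it moves monotonically from $Y_{\ell-1}$ to $Y_\ell$, so $|Y|\le4b/3$ at all times. By \eqref{eq:lindley}, $q_2\le8b/3+1$.

Let $D$ be the cumulative arrivals minus capacity of node $1$, and let $p$ be the current price. The quantity $D+pY$ is constant during main slots. It rises by $2b\theta_\ell/3$ during loading, and then falls by $b\theta_\ell u_\ell\ge2b\theta_\ell/3$ when the price changes. Over any interval it thus rises by at most $2b\theta/3\le b/6$. Since $|pY|\le4b/3$, the rise of $D$ over any interval is at most $3b$. By \eqref{eq:lindley}, $q_1\le3b+1$. The total backlog is at most $17b/3+2\le B$.
\end{IEEEproof}

\section{Conclusions and Future Work\label{sec:con}}
We compared the physical backlog of online routing with that of the best fixed routing, for arbitrary channels and one class of traffic. For fluid traffic with unknown rates, a distributed algorithm loses only a logarithmic factor in $T$. On acyclic networks with $B\ge\max\{6,N^2Q\}$ and large $T$, its ratio $\Theta(n\log T)$ is optimal. With known rates, the worst-case growth on a fixed network is of order $\sqrt{\log T}$. With packets, an additive term of order $\sqrt T$ appears, up to logarithmic factors.

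Several questions remain open. We do not know which parameter replaces $n$ on networks with cycles, or whether the rate $\sqrt{\log T}$ can be attained efficiently. It would also be useful to combine logarithmic backlog with sublinear regret in a separate cost, such as energy.

\appendix
\subsection{Proof of Lemma~\ref{lem:bench}}
Take a routing $\xb$ and flows that attain $B^*(T)$. For a set $S$ and an interval $I$ ending at $t\le T$, data leave $S$ only through $\partial S$. Hence
\[
\sum_{s\in I}\Big(a_s(S)-\sum_{e\in\partial S}x_eR_{e,s}\Big)\le q_t(S)\le B^*(T).
\]
Thus $\beta_0(T)\le B^*(T)$. For any routing, the sum in \eqref{eq:beta} equals $1-\eps$ times its value at $\eps=0$, plus $\eps\sum_{s\in I}a_s(S)$. Since $\beta_0(T)\ge0$ (take $S=\emptyset$), this gives $\beta_\eps(T)\le\beta_0(T)+\eps\sum_{t\le T}a_t(\Vc)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:crit}}
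Links entering $S$ are closed by definition. Let $e=(i,j)\in\partial S$, and suppose that $e$ is closed. Then some critical set $S'$ contains $j$ but not $i$.

Consider $\tau(S)+\tau(S')-\tau(S\cup S')-\tau(S\cap S')$. A link contributes $1$ to it if the link touches both $S$ and $S'$ but not $S\cap S'$, and contributes $0$ otherwise. The link $e$ contributes $1$. Since $\hat q_k$ is additive,
\[
v_k(S\cup S')+v_k(S\cap S')\ge v_k(S)+v_k(S')+2\gamma>2M .
\]
This contradicts \eqref{eq:inv}, so $e$ is open.

Next, $e$ touches $S$ but not $S\setminus\{i\}$. By \eqref{eq:inv},
\[
M\ge v_k(S\setminus\{i\})\ge v_k(S)-\hat q_{i,k}+2\gamma>M+\gamma-\hat q_{i,k}.
\]
Hence $\hat q_{i,k}>\gamma\ge4\Delta$. A node loses at most one unit per slot, and frame $k+2$ ends $2\Delta$ slots after the snapshot. So node $i$ holds at least one unit throughout that frame. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:alarm}}
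In one slot, a set $S$ receives at most $|S|$ from arrivals and at most $N-|S|$ from other nodes. Therefore
\begin{equation}\label{eq:speed}
q_t(S)-q_{t-1}(S)\le N .
\end{equation}
Let the alarm occur at step $k$. Let $k'$ be the step of the previous alarm, or $k'=0$ if there is none. No set is critical at step $k'$, so the index $j$ exists and $j\ge k'$. The values of $\gamma$ and $M$ do not change between the end of step $k'$ and the start of step $k$. From $v_j(S)\le M-\gamma$ and $v_k(S)>M$ we get
\[
\hat q_k(S)-\hat q_j(S)>\gamma\ge4N\Delta .
\]
By \eqref{eq:speed}, $k>j+4$. In particular, the previous update is complete before the new alarm. By \eqref{eq:speed} again,
\[
\hat q_k(S)-\hat q_{j+2}(S)>\gamma-2N\Delta\ge\gamma/2 .
\]

The set $S$ is critical at steps $j+1,\ldots,k-1$, so Lemma~\ref{lem:crit} applies to all of frames $j+3,\ldots,k$, which form $I$. Nothing enters $S$ over a link during $I$. The left side of the last display therefore equals the left side of \eqref{eq:cert}.

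The current routing has been in use at least since frame $k'+3\le j+3$, so it is constant on $I$. During $I$, each link of $\partial S$ is open and its sender holds at least one unit. A node's total capacity is at most one. Each such link thus carries $x_eR_{e,t}$ under (U), and $Z_{e,t}$ under (P). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:level}}
By \eqref{eq:inv} and \eqref{eq:speed}, the largest excess at the start of any step is at most $M+N\Delta$. Doubling the scale does not increase any excess. An alarm after which the scale is $\gamma'$ therefore raises $M$ by at most $N\Delta+\gamma'\le5\gamma'/4$. The same bound covers the initial assignment of $M$, viewed as a rise from zero.

Let $k=\lfloor T/\Delta\rfloor$. Up to step $k$, each scale $\gamma'$ accounts for at most $1+7n\ln(1/\eps_T)$ such rises. One occurs when the scale is introduced, and the others are counted by $\kappa$. The scales used sum to at most $2\gamma$. After step $k$ we thus have
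\[
M\le\tfrac52\gamma\big(1+7n\ln(1/\eps_T)\big).
\]
Apply \eqref{eq:inv} to $S=\Vc$, for which $\tau(\Vc)=L$, and then use \eqref{eq:speed}. This gives
\[
q_T(\Vc)\le M+2\gamma L+N\Delta\le\gamma\Big(2L+\tfrac{11}{4}+\tfrac{35}{2}\,n\ln(1/\eps_T)\Big).
\]
Since $L=N+n\ge2$, the lemma follows. \hfill$\blacksquare$

\end{document}
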